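# The effective number of arms in fixed-budget Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to find the best of $K$ correlated Gaussian arms when the budget is far too small to try them all. We determine this number, up to a factor $K^{o(1)}$, for every standardized prior in which no arm is strongly correlated with polynomially many others. When the arms play comparable roles, it is the least $n$ for which the share of prior variance outside the top $n$ eigenvectors is at most $\log n/\log K$. Above this threshold, two rounds of noisy evaluations suffice. Below it, every adaptive policy has regret of the same order as a random guess, even if it may make exact linear measurements. We also give the best regret guarantee that the spectrum allows at smaller budgets. The results cover the standard isotropic kernels on high-dimensional grids and all mixing stationary sequences. For Matérn kernels on grids, the optimum can be found with polynomially fewer evaluations than bounds based on information gain require.

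## 1 Introduction

We consider the task of locating the maximum of a random function on a large finite set, using a fixed number of noisy evaluations. The $K$ points of the set are called arms, and their means are jointly Gaussian with a known covariance $G$. The budget $T$ is much smaller than $K$. Most arms will never be evaluated, so the learner can succeed only through what the arms reveal about one another.

Model selection is a standard example. Hoffman, Shahriari and de Freitas (2013) used 10 cross-validation runs to choose among 160 models, with a kernel on a grid of hyperparameters. Their experiments pointed to the modelling of correlation as the decisive design choice. Their error bound, however, discards everything that pulls of one arm say about another, and they conjectured that the full prior should give a much stronger one.

This leaves three questions. Which quantity should replace $K$? Which policy attains it? Can any policy do better?

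In this work we answer these questions for *weakly correlated* priors, in which each arm has non-negligible correlation with only $K^{o(1)}$ others. Let $G$ have unit diagonal and eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, and define

$$
\operatorname{tail}(n)=\frac1K\sum_{i>n}\lambda_i,\qquad
K_{\rm eff}=\min\Big\{n\ge1:\ \operatorname{tail}(n)\le\frac{\log n}{\log K}\Big\}.\tag{1}
$$

When the arms play comparable roles, $K_{\rm eff}$ is the necessary and sufficient budget, up to a factor $K^{o(1)}$ (Corollary 1). In general each arm has its own threshold, given by a similar formula (Theorem 1).

The formula has a simple reading. About $n$ random pulls explain all but a fraction $\delta=\operatorname{tail}(n)$ of the variance. The best arm then ranks about $K^\delta$-th by its prediction, so a shortlist of that length contains it. The threshold is where these two costs meet.

The main difficulty is the converse. Once a policy has found the promising arms, it can concentrate on them and exploit the correlation within that random set, and it can repeat this step. On tree-structured priors this gives large savings. We prove that under weak correlation it cannot improve the exponent.

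## 2 Related work

Most guarantees for Gaussian process optimization are stated through the maximal information gain $\gamma_T$ (Srinivas et al., 2010; Vakili et al., 2021). Nearly matching lower bounds hold for the worst function in a kernel space (Scarlett et al., 2017; Ma and Scarlett, 2026), but they do not describe a typical draw from the prior. Bayesian lower bounds are known for particular classes, such as Hölder kernels in the worst case (Grünewälder et al., 2010), smooth one-dimensional processes (Scarlett, 2018) and Gaussian trees (Addario-Berry and Maillard, 2020).

For fixed budgets, the BayesGap algorithm of Hoffman et al. (2013) builds on Gabillon et al. (2012). Atsidakou et al. (2022) bound the Bayesian error for independent arms, and Nguyen et al. (2025) do so for fixed allocations in structured models. The closest work in the regime $T\ll K$ is that of Wüthrich et al. (2021). They show that noiseless evaluations attain a fraction of about $\sqrt{\log T/\log K}$ of the expected maximum under every centered prior, and that this is tight for independent arms. Their bound does not depend on the correlations. We know of no earlier result that locates the threshold (1).

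Several of our ingredients are classical. Weak correlation leaves the leading order of a Gaussian maximum unchanged (Berman, 1964; Chatterjee, 2008). Screening followed by selection is standard in simulation (Nelson et al., 2001), and Ledford and Tawn (1998) study how extremes of a variable relate to those of a correlated score in independent samples. Lemma B3 is an instance of Maurey's sampling argument, as used in kernel quadrature (Bach, 2017). Our converse combines the truncated second moment method with a stopped likelihood ratio. Simchowitz et al. (2018) use truncated likelihoods against adaptive queries in a different problem.

## 3 Problem formulation

The mean rewards are $\mu\sim\mathcal N(0,G)$, where $G\in\mathbb R^{K\times K}$ has unit diagonal. Pulling arm $k$ returns $\mu_k$ plus independent $\mathcal N(0,\sigma^2)$ noise. After at most $T$ pulls the policy recommends an arm $\Omega$. Its simple regret is $R_\Omega=\mu^*-\mu_\Omega$, where $\mu^*=\mu_{k^*}=\max_k\mu_k$. All probabilities include the draw of $\mu$.

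Our lower bounds apply to a larger class. A *linear policy* chooses vectors $\alpha_1,\dots,\alpha_T\in\mathbb R^K$ adaptively, possibly at random, and observes each $\alpha_t^\top\mu$ exactly. It can simulate pulls at any noise level.

We study sequences of priors with $K\to\infty$, while $\sigma\ge0$ and $\tau\in(0,1)$ stay fixed. Throughout,

$$
T=\lfloor K^\tau\rfloor,\qquad L=\log K,\qquad u=\sqrt{2L}.
$$

A standard normal variable exceeds $xu$ with probability at most $K^{-x^2}$ for $x\ge0$. "With high probability" (w.h.p.) means with probability tending to one. "Almost all arms" means all but at most $K^{1-c}$ arms, for some $c>0$ and all large $K$.

## 4 Weakly correlated bandits

We call $G$ **weakly correlated** if, for every fixed $r>0$,

$$
N(r):=\max_k\#\{l:|G_{kl}|>r\}\le K^{o(1)}.\tag{2}
$$

No rate of decay is required, and the rank of $G$ may be as small as $K^{o(1)}$. Under (2) we have $\mu^*=(1+o(1))u$ w.h.p., just as for independent arms (Lemma B2). We call $G$ *separated* if $\max_{k\ne l}G_{kl}$ stays bounded away from one.

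For real $n>0$ define

$$
\Sigma(n)=G\,(I+nG/K)^{-1},\qquad \delta_k(n)=\Sigma(n)_{kk}.
$$

This is the posterior covariance after observing every arm once with noise variance $K/n$. Consequently

$$
\delta_k(n)=\min_{\alpha\in\mathbb R^K}\Big\{\mathbb E(\mu_k-\alpha^\top\mu)^2+\frac Kn\|\alpha\|^2\Big\},\tag{3}
$$

and $\delta_k(n)$ is monotone and concave as a function of $G$.

The average of the $\delta_k(n)$ is $\bar\delta(n)=K^{-1}\sum_i\lambda_i/(1+n\lambda_i/K)$. Since $\lambda_i\le K/i$, every integer $j\ge1$ satisfies

$$
\frac{\operatorname{tail}(j)}{1+n/j}\le\bar\delta(n)\le\operatorname{tail}(j)+\frac jn.\tag{4}
$$

The function $\delta_k$ is continuous and decreasing, with values in $(0,1)$. We define the **hardness** of arm $k$ as the unique $h_k\in(0,1)$ such that

$$
\delta_k(K^{h_k})=h_k.\tag{5}
$$

Unlike hardness measures built from gaps, $h_k$ can be computed before any arm is pulled.

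## 5 Shortlist-based exploration

The following policy needs one Gaussian process regression and one sort.

> **Algorithm 1.**
> 1. Pull $\lfloor T/2\rfloor$ arms, chosen independently and uniformly. Compute the posterior means $\hat\mu_k$ and variances $\hat\sigma_k^2$.
> 2. Set $z_k=\hat\mu_k/\sqrt{1-\hat\sigma_k^2}$, with $z_k=0$ if $\hat\sigma_k=1$.
> 3. Let $M=\lceil L^4\rceil$. Shortlist the $\lfloor T/(2M)\rfloor$ arms with the largest $z_k$.
> 4. Pull each shortlisted arm $M$ times and recommend the one with the largest sample mean.

We record two facts about it. Given the arms pulled in step 1, each nontrivial $z_k$ is standard normal. For fixed $a<\tau$, the expected number of arms with $z_k\ge\sqrt{1-a}\,u$ is at most $K^a$, which is negligible compared with the length of the shortlist. By Markov's inequality,

$$
\text{w.h.p. every arm with } z_k\ge\sqrt{1-a}\,u \text{ is shortlisted.}\tag{6}
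$$

Also, by a union bound, w.h.p. the recommended arm is within $4\sigma L^{-3/2}$ of the best shortlisted arm.

Our main result says that $K^{h_k}$ is the price of finding arm $k$ when it is the best.

**Theorem 1.** *Let $G$ be weakly correlated, and fix $\eta\in(0,1)$ and $\epsilon>0$.*

*(a) Algorithm 1 satisfies $\Pr(R_\Omega>\epsilon,\ h_{k^*}\le\tau-\eta)\to0$. If $G$ is separated, this also holds with $\epsilon=0$.*

*(b) Uniformly over all linear policies,*
$$
\Pr\big(R_\Omega\le\eta^2\sqrt L/50,\ h_\Omega\ge\tau+\eta\big)\to0 .
$$

In particular, for separated priors the least achievable probability of missing the best arm lies between $\Pr(h_{k^*}\ge\tau+\eta)-o(1)$ and $\Pr(h_{k^*}>\tau-\eta)+o(1)$.

*Proof of (a).* We may assume $\eta<\tau$. By Lemma B3, w.h.p. every arm with $h_k\le\tau-\eta$ has

$$
\hat\sigma_k^2\le\delta_k(K^{\tau-\eta})+1/L\le\tau-3\eta/4 .
$$

Condition on a choice of arms in step 1 with this property, and fix such a $k$. We can write

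$$
z_k=\sqrt{1-\hat\sigma_k^2}\,\mu_k+\hat\sigma_k\zeta_k,
$$

where $\zeta_k$ is standard normal and independent of $\mu_k$.

Take $a=\tau-\eta/2$ and $c=\eta^2/200$, so that $\sqrt{1-\hat\sigma_k^2}-\sqrt{1-a}\ge\eta/8$. If $\mu_k\ge(1-c)u$ and $z_k<\sqrt{1-a}\,u$, then $\hat\sigma_k\zeta_k\le-(\eta/8-c)u\le-\eta u/9$. The two events therefore occur together with probability at most

$$
K^{-(1-c)^2-\eta^2/81}=o(1/K).
$$

Now take a union bound over $k$, and use (6) and the fact that $\mu^*\ge(1-c)u$ w.h.p. Outside an event of vanishing probability, $k^*$ is shortlisted whenever $h_{k^*}\le\tau-\eta$, and then $R_\Omega\le4\sigma L^{-3/2}$. For separated priors, Lemma B4 shows that w.h.p. this forces $\Omega=k^*$. ∎

*Proof of (b).* We may assume $\tau+\eta<1$. Put $\Sigma=\Sigma(K^{\tau+\eta})$ and $C=G-\Sigma$, so that $0\preceq C\preceq G$. Choose vectors $v_k$ with $v_k^\top v_l=\Sigma_{kl}$ and write

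$$
\mu_k=m_k+v_k^\top g,
$$

where $m\sim\mathcal N(0,C)$ and $g\sim\mathcal N(0,I)$ are independent. Let $H=\{k:h_k\ge\tau+\eta\}$. Then

$$
\Sigma_{kk}\ge\tau+\eta\quad(k\in H),\qquad
\sum_{k,l}\Sigma_{kl}^2\le\|\Sigma\|\operatorname{tr}\Sigma\le K^{2-\tau-\eta}.\tag{7}
$$

Set $c=\eta^2/64$ and $y=(1-c)u$. Since $\mu^*\ge(1-o(1))u$ w.h.p. and $\sqrt2/64>1/50$, it suffices to show that $\Pr(\Omega\in H,\ \mu_\Omega\ge y)\to0$.

Define $\ell_k=\exp(um_k-u^2C_{kk}/2)$. Direct computation gives

$$
\mathbb E\ell_k=1,\qquad \mathbb E\ell_k\ell_l=K^{2C_{kl}},\qquad
w_k:=\mathbb E\big[e^{u(\mu_k-y)}\mid m\big]=K^{-1+2c}\ell_k .
$$

*Arms with unusually large $m_k$.* Let $W=\{k\in H:m_k\le(C_{kk}+\eta/4)u\}$. Weighting by $\ell_k$ shifts the mean of $m_k$ to $uC_{kk}$ and leaves its variance unchanged. Hence

$$
\Pr(\exists k\in H\setminus W:\ \mu_k\ge y)\le\sum_{k\in H}\mathbb E[w_k1_{k\notin W}]\le K^{2c-\eta^2/16}\to0 .
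$$

*The remaining arms.* We show that their residual vectors $v_k$, weighted by $\ell_k$, do not concentrate in any subspace of dimension $T+1$. Let $Q=\sum_{k\in W}\ell_kv_kv_k^\top$. Then

$$
\mathbb E\|Q\|_F^2=\sum_{k,l}\Sigma_{kl}^2\,\mathbb E[\ell_k\ell_l1_{k,l\in W}].
$$

By (7), the pairs with $C_{kl}\le\eta/4$ contribute at most $K^{2-\tau-\eta/2}$. By Lemma B1 there are at most $K^{1+o(1)}$ other pairs. Every $k\in W$ satisfies $\ell_k\le K^{C_{kk}+\eta/2}\le K^{1-\tau-\eta/2}$, so each of those pairs contributes at most $K^{1-\tau-\eta/2}$. Therefore

$$
\mathbb E\|Q\|_F^2\le K^{2-\tau-\eta/2+o(1)}.
$$

For every orthogonal projection $\Pi$ of rank at most $T+1$,

$$
\sum_{k\in W:\ \|\Pi v_k\|>1/u}\ell_k\le u^2\operatorname{tr}(\Pi Q)\le u^2\sqrt{T+1}\,\|Q\|_F .
$$

Theorem 3 in the appendix turns such a bound over subspaces into a bound over adaptive policies. Applying it with $b=u$ gives

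$$
\Pr(\Omega\in W,\ \mu_\Omega\ge y)\le K^{2c-\eta/4+o(1)}+1/K\to0 .\qquad∎
$$

Call the prior **balanced with exponent $h$** if, for every $\eta>0$, almost all arms have $|h_k-h|\le\eta$. A prior that is invariant under a transitive group of permutations has all $h_k$ equal, so it is balanced along subsequences.

**Corollary 1.** *Let $G$ be weakly correlated and balanced with exponent $h$. Then $K_{\rm eff}=K^{h+o(1)}$, and the following hold.*

- *If $\tau>h$, Algorithm 1 has $R_\Omega\le\epsilon$ w.h.p. for every fixed $\epsilon>0$. If $G$ is separated, it returns the best arm w.h.p.*
- *If $\tau<h$, there is $c>0$ such that every linear policy has $R_\Omega\ge c\sqrt{\log K}$ w.h.p.*

*Proof.* The maximum over any fixed set of $K^{1-c}$ arms is w.h.p. at most $\sqrt{1-c/2}\,u$. The exceptional arms therefore all have regret of order $u$, and both items follow from Theorem 1.

Balance also gives $\bar\delta(K^{h+\eta})\le h+\eta+o(1)$ and $\bar\delta(K^{h-\eta})\ge h-\eta-o(1)$. By (4), for large $K$ the inequality in (1) holds at $n=\lceil K^{h+2\eta}\rceil$ and fails at every $n\le K^{h-2\eta}$. ∎

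For a simple case, let $G=(1-\delta)G_0+\delta I$, where $\delta\in(0,1)$ is fixed and $G_0$ is weakly correlated with rank $K^{o(1)}$. For $a\in(0,1)$, monotonicity gives $\delta_k(K^a)\ge\delta-K^{a-1}$, and (4) gives $\bar\delta(K^a)\le\delta+K^{-a+o(1)}$. The prior is thus balanced, and the threshold is $K^\delta$. Replicating every arm $K^c$ times leaves the problem unchanged but moves (1) to about $K^{(1+c)\delta}$. So the $K^{o(1)}$ in (2) cannot be replaced by any fixed power of $K$.

We now turn to budgets below the threshold. Say that the prior has *profile* $F$ if $F$ is nonincreasing and $\operatorname{tail}(\lceil K^a\rceil)\to F(a)$ at each of its continuity points $a\in(0,1)$. Define

$$
\psi(\delta,\tau)=\sqrt{(1-\delta)(1-\tau)}+\sqrt{\delta\tau}.
$$

As $\delta$ grows from $\tau$ to $1$, this decreases from $1$ to $\sqrt\tau$, the value attained by random search.

**Theorem 2.** *(a) Let $G$ be weakly correlated with profile $F$. At every continuity point $\tau$ with $\tau\le F(\tau)<1$, Algorithm 1 has $\mu_\Omega\ge(\psi(F(\tau),\tau)-o(1))u$ w.h.p.*

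*(b) Let $F(a)=\sum_{j:a_j>a}\pi_j$, where $\pi$ is a finite probability vector and $a_j\in(0,1]$. There is a weakly correlated prior with profile $F$ such that, at every continuity point $\tau\le F(\tau)$, every linear policy has $\mu_\Omega\le(\psi(F(\tau),\tau)+o(1))u$ w.h.p.*

*Proof of (a).* Write $\delta=F(\tau)$ and fix $0<\xi<\min\{\tau,(1-\delta)/2\}$. By Lemma B3 and (4), w.h.p. the average of the $\hat\sigma_k^2$ is at most $\delta+\xi/2$. Condition on a choice of arms in step 1 with this property.

At least $\xi K/2$ arms have $\hat\sigma_k^2\le\delta+\xi$. By pigeonholing, there is a set $B$ containing a constant fraction of the arms on which $\hat\sigma_k^2\in[s,s+\xi]$, where $s\le\delta$ is taken from a fixed finite list. The covariance of $\hat\mu$ and the posterior covariance are both dominated by $G$. By Lemma B1, the scores $(z_k)_{k\in B}$ and the residuals $\mu_k-\hat\mu_k$ are weakly correlated.

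Let $\rho=\min\{s,\tau-\xi\}$ and split $B$ into $\lceil K^\rho\rceil$ nearly equal groups. By Lemma B2 and Markov's inequality, w.h.p. at least half of the groups contain an arm with $z_k\ge(\sqrt{1-\rho}-o(1))u$. These arms are shortlisted, by (6).

The residuals are independent of $z$. By Lemma B2 again, one of these arms has residual at least $(\sqrt{s\rho}-o(1))u$. Its mean, divided by $u$, is at least

$$
\sqrt{(1-s-\xi)(1-\rho)}+\sqrt{s\rho}-o(1)\ \ge\ \psi(s,\min\{s,\tau\})-2\sqrt\xi-o(1).
$$

Since $\psi(s,\min\{s,\tau\})\ge\psi(\delta,\tau)$, letting $\xi\to0$ proves the claim. ∎

*Proof of (b).* Let $G_j$ be the Gram matrix of $K$ independent uniform vectors in $\{\pm d_j^{-1/2}\}^{d_j}$, where $d_j=\lceil K^{a_j}\rceil$. The following hold w.h.p.

- All off-diagonal entries of $G_j$ are at most $\sqrt{6L/d_j}$ in absolute value, by Hoeffding's inequality.
- Every principal submatrix of $G_j$ of size at most $d_j/L^2$ has norm at most $2$. This is the restricted isometry property of random sign matrices (Baraniuk et al., 2008, Theorem 5.2).

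Fix such matrices and put $G=\sum_j\pi_jG_j$, which is weakly correlated.

Let $C=\sum_{a_j<\tau}\pi_jG_j$, $\Sigma=G-C$ and $\delta=F(\tau)=\Sigma_{kk}$. The rank of $C$ is $o(T)$, so $\operatorname{tail}(T)\le\delta$. The top $T+1$ eigenvalues of $G$ sum to at most $\operatorname{tr}C+\sqrt{T+1}\,\|\Sigma\|_F=(1-\delta+o(1))K$. This argument applies at every continuity point, so the profile is $F$.

Fix $\xi>0$. Apply Theorem 3 with $W$ the set of all arms and

$$
b=u\sqrt{\tau/\delta},\qquad \bar m=u\sqrt{(1-\delta)(1-\tau)},\qquad y=\bar m+(\sqrt{\delta\tau}+\xi)u .
$$

The weights in that theorem are $w_k=K^{-\tau-2\xi\sqrt{\tau/\delta}}\,e^{b(m_k-\bar m)}$.

Let $\Pi$ have rank at most $T+1$, and let $n=\lceil2(T+1)b^2\rceil$. By the bound on submatrices, any $n$ arms satisfy $\sum\|\Pi v_k\|^2\le2(T+1)$. Hence fewer than $n=K^{\tau+o(1)}$ arms have $\|\Pi v_k\|>1/b$. The sum of $e^{b(m_k-\bar m)}$ over these arms is at most

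$$
n+\sum_ke^{b(m_k-\bar m)}1_{m_k>\bar m}.
$$

The last sum vanishes if $\delta=1$. Otherwise, raise $b$ to $\bar m/(1-\delta)\ge b$ and drop the indicator, which bounds its expectation by $K^\tau$. Theorem 3 now gives $\Pr(\mu_\Omega\ge y)\to0$. ∎

**Comparison with BayesGap.** In our normalization, the error bound of Hoffman et al. (2013) is $KTe^{-\beta^2/2}$, where

$$
\beta^2=\frac{(T-K)/\sigma^2+K}{4H_\epsilon},\qquad H_\epsilon=\sum_k\max\{(\Delta_k+\epsilon)/2,\epsilon\}^{-2}
$$

and the $\Delta_k$ are the gaps. All gaps are w.h.p. at most $2u$. For $T\le K$ this gives $\beta^2\le(1/2+o(1))L$, and the bound exceeds one. Corollary 1 gives vanishing error as soon as $T$ exceeds $K_{\rm eff}$ by a polynomial factor.

Information gain can also miss the threshold. After fewer than $T$ pulls, the posterior covariance differs from $G$ by a matrix of rank less than $T$, so some arm still has variance at least $\operatorname{tail}(T)$. Always pulling such an arm shows that

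$$
\gamma_T\ge\tfrac T2\log\big(1+\operatorname{tail}(T)/\sigma^2\big).
$$

The usual regret bound $O(\sqrt{\gamma_T\log K/T})$ therefore stays of order $u$ until the tail vanishes. Corollary 1 needs the tail only to fall below $\log T/\log K$.

## 6 Applications

In both applications below, a probability measure $\nu$ and a function $S$ determine the exponent through

$$
h=\inf\{a\in[0,1]:\ \nu(S>a)\le a\}.\tag{8}
$$

This definition gives $\nu(S>a)>a$ for $a<h$, and $\nu(S\ge a)\le h$ for $a>h$. By (5), balance with exponent $h$ follows once we show that, for every $a\in(0,1)$ and $\xi>0$, almost all arms satisfy

$$
\delta_k(K^a)\ge\nu(S>a)-\xi,\tag{9}
$$

$$
\delta_k(K^{a+\xi})\le h+o(1)\quad\text{if }a>h.\tag{10}
$$

We will also use the following consequence of (3). If $k\in B$ and $\delta_k^B$ is computed from the prior restricted to $B$, then

$$
\delta_k(nK/|B|)\le\delta^B_k(n).\tag{11}
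$$

### 6.1 Grids of hyperparameters

Fix a set $\mathcal X\subset\mathbb R$ of $q\ge2$ levels. Let the arms be the points of $\mathcal X^d$, so that $K=q^d$ with $d\to\infty$. Take

$$
G_{kl}=\int e^{-s\|k-l\|^2}\,\nu(ds)
$$

for a fixed probability measure $\nu$ on $(0,\infty)$. These are exactly the continuous isotropic correlation functions that are valid in every dimension and vanish at infinity (Schoenberg, 1938). They include the Matérn, rational quadratic and squared exponential kernels.

Let $G_s=(e^{-s(x-x')^2})_{x,x'\in\mathcal X}$ have eigenvalues $qp_j$ and orthonormal eigenvectors $\phi_j$. Set $S(s)=-\sum_jp_j\log_qp_j$.

**Corollary 2.** *This prior is weakly correlated, separated and balanced with exponent (8).*

*Proof.* A correlation above $r$ forces a bounded Hamming distance, so $N(r)=d^{O(1)}$. Separation holds because distinct grid points are a fixed distance apart.

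We have $G=\int G_s^{\otimes d}\,\nu(ds)$. First consider a single $s$, following the typical-subspace argument of Schumacher (1995). Under the prior $G_s^{\otimes d}$,

$$
\delta_k(K^a)=\mathbb E\Big[\Big(1+K^a\prod_{i\le d}p_{J_i}\Big)^{-1}\Big],
$$

where the $J_i$ are independent with $\Pr(J_i=j)=qp_j\phi_j(k_i)^2$. Take any sequence of arms whose level frequencies tend to uniform. The law of large numbers gives $\prod_ip_{J_i}=K^{-S(s)+o(1)}$ in probability. So the display tends to $1$ if $S(s)>a$ and to $0$ if $S(s)<a$.

By concavity in $G$ and Fatou's lemma, the mixture has $\liminf\delta_k(K^a)\ge\nu(S>a)$ along every such sequence. Hence (9) holds for all arms whose frequencies lie in a small enough fixed neighbourhood of uniform. By Hoeffding's inequality, these are almost all arms.

For (10), the same limit and (4) show that the tail of $G_s^{\otimes d}$ at $n=\lceil K^a\rceil$, written $\operatorname{tail}_s(n)$, tends to zero when $S(s)<a$. The family $\{G_s\}$ has a $d^{-2}$-net in trace norm of size $P=d^{O(1)}$. Rounding to the net changes $G_s^{\otimes d}$ by at most $K/d$ in trace norm. Since $K\operatorname{tail}(n)$ is the trace-norm distance to the matrices of rank at most $n$,

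$$
\operatorname{tail}(Pn)\le\int\operatorname{tail}_s(n)\,\nu(ds)+2/d\le\nu(S\ge a)+o(1).
$$

By (4), it follows that $\bar\delta(K^a)\le h+o(1)$ for every $a>h$.

Apply this in dimension $d'=\lceil(1-\xi)d\rceil$, where we may assume $\xi<1$. Some point $k'\in\mathcal X^{d'}$ with asymptotically uniform frequencies has $\delta_{k'}(q^{ad'})\le h+o(1)$ in that dimension. Almost all $k\in\mathcal X^d$ contain each level at least $(1-\xi/2)d/q$ times, and therefore contain a permutation of $k'$ among their coordinates. Freezing the other coordinates and applying (11) gives (10). ∎

Since $S(s)<1$ for every $s$, we always have $h<1$. For example, take the kernel $1/(1+\|k-l\|^2)$ on $\{0,1\}^d$. Here $e^{-s}$ is uniform on $(0,1)$ and $S(s)=H_2((1-e^{-s})/2)$, where $H_2$ is the binary entropy. The exponent solves $h=H_2((1-h)/2)$, which gives $h\approx0.659$.

For this kernel, and for every Matérn kernel, $\nu$ has unbounded support. Thus $\nu(S>a)>0$ for all $a<1$. By (9) and (4), the information gain is then linear in $T$ for every $\tau<1$.

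For these kernels the second round is also essential. Fix $a\in(\tau,1)$ and any non-adaptive design, and decompose $\mu$ as in the proof of Theorem 1(b) with $\Sigma=\Sigma(K^a)$. Even after $m$ is revealed, arm $k$ keeps variance at least $\delta_k(K^a)-\|\Pi v_k\|^2$, for a fixed projection $\Pi$ with $\sum_k\|\Pi v_k\|^2\le TK^{1-a}$. Almost all arms therefore keep a constant variance, and a union bound gives $\mathbb E\mu_\Omega\le(1-c)u$. So one round needs $K^{1-o(1)}$ pulls, two rounds need $K^{h+o(1)}$, and further rounds do not improve the exponent.

### 6.2 Sensors along a line

Let $\mu_1,\dots,\mu_K$ be a segment of a fixed stationary sequence, with

$$
G_{kl}=\int e^{2\pi i(k-l)\omega}\,\nu(d\omega)
$$

for a symmetric probability measure $\nu$ on $\mathbb R/\mathbb Z$. Assume the sequence is mixing, meaning that the correlation tends to zero with the lag. Then $G$ is weakly correlated and separated, so Theorem 1 applies.

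**Corollary 3.** *Suppose the local dimension $S(\omega)=\lim_{r\to0}\log\nu((\omega-r,\omega+r))/\log r$ exists $\nu$-almost everywhere. Then the prior is balanced with exponent (8).*

*Proof.* Let $U_a$ be the set of $\omega$ with $\nu((\omega-1/K,\omega+1/K))\le K^{-a}$. Then

$$
\nu(S>a)-o(1)\le\nu(U_a)\le\nu(S\ge a)+o(1).
$$

Fix $a'>a$, and let $G'\preceq G$ be the part of the integral over $U_{a'}$. Divide the circle into $K$ equal arcs $I$. Each satisfies $\nu(I\cap U_{a'})\le K^{-a'}$. For $f(\omega)=\sum_k\alpha_ke^{2\pi ik\omega}$, the argument of Gallagher (1967) gives

$$
\sum_I\sup_I|f|^2\le K\!\int|f|^2+2\!\int|ff'|\le14K\|\alpha\|^2 .
$$

So $\|G'\|\le14K^{1-a'}$. By monotonicity in $G$, every arm has $\delta_k(K^a)\ge\nu(U_{a'})/(1+14K^{a-a'})$. Taking $a'$ close to $a$ proves (9).

A $2/K$-separated subset of the complement of $U_a$ has at most $K^a$ points. That complement is therefore covered by at most $K^a$ arcs of length $4/K$. Round its frequencies to multiples of $1/(KL)$ and discard $U_a$. This gives a matrix of rank $O(LK^a)$ within trace distance $K(\nu(U_a)+O(1/L))$ of $G$. By (4), $\bar\delta(K^a)\le h+o(1)$ for every $a>h$.

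Apply this to a window of length $K'=\lceil K^{1-\xi}\rceil$. Some position $k'$ in the window has $\delta_{k'}(K'^a)\le h+o(1)$ for the restricted prior. All but $2K'$ arms occupy that position in a translate of the window, so (11) gives (10). ∎

If $\nu$ has a density, then $S=1$ almost everywhere and $h=1$. Correlation then gives no polynomial saving, however slowly it decays. If $\nu$ has exact dimension $D$, then $h=D$: the exponent of the search cost is the dimension of the spectral measure.

## 7 Conclusion

For weakly correlated Gaussian priors, the budget needed to find the best arm is given by a fixed-point equation in the prior covariance. Random pulls followed by one shortlist attain it, and neither further adaptivity nor exact linear measurements improve the exponent. For this class, the result supplies the stronger bound conjectured by Hoffman et al. (2013), with a different policy from theirs, together with a matching converse.

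The results are asymptotic, and the factors $K^{o(1)}$ may be large at practical sizes. Priors with clusters of polynomial size, such as trees, are not covered. Below the threshold we have found the best guarantee in terms of the spectral profile. The optimal regret of an individual prior in that range remains open in general.

## References

- L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2020.
- A. Atsidakou, S. Katariya, S. Sanghavi and B. Kveton. Bayesian fixed-budget best-arm identification. arXiv:2211.08572, 2022.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- S. M. Berman. Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics*, 1964.
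- S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.
- V. Gabillon, M. Ghavamzadeh and A. Lazaric. Best arm identification: a unified approach to fixed budget and fixed confidence. *NIPS*, 2012.
- P. X. Gallagher. The large sieve. *Mathematika*, 1967.
- S. Grünewälder, J.-Y. Audibert, M. Opper and J. Shawe-Taylor. Regret bounds for Gaussian process bandit problems. *AISTATS*, 2010.
- M. W. Hoffman, B. Shahriari and N. de Freitas. Exploiting correlation and budget constraints in Bayesian multi-armed bandit optimization. arXiv:1303.6746, 2013.
- A. W. Ledford and J. A. Tawn. Concomitant tail behaviour for extremes. *Advances in Applied Probability*, 1998.
- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- B. L. Nelson, J. Swann, D. Goldsman and W. Song. Simple procedures for selecting the best simulated system when the number of alternatives is large. *Operations Research*, 2001.
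- N. Nguyen, I. Aouali, A. György and C. Vernade. Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. *AISTATS*, 2025.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.
- B. Schumacher. Quantum coding. *Physical Review A*, 1995.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- N. Srinivas, A. Krause, S. M. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.
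- M. Wüthrich, B. Schölkopf and A. Krause. Regret bounds for Gaussian-process optimization in large domains. *NeurIPS*, 2021.

## A Theorem 3

This bound holds for every prior with unit variances and does not use weak correlation. It charges the policy for an arm just before it first learns a non-negligible amount about that arm.

**Theorem 3.** *Let $K\ge3$ and $G=C+\Sigma$ with $C,\Sigma\succeq0$. Write $\mu_k=m_k+v_k^\top g$, where $v_k^\top v_l=\Sigma_{kl}$ and where $m\sim\mathcal N(0,C)$ and $g\sim\mathcal N(0,I)$ are independent. Fix $0<b\le u$ and $y\ge0$, and put*
$$
w_k=\exp\big(b(m_k-y)+b^2\Sigma_{kk}/2\big).
$$
*Let $W$ be a set of arms, depending only on $m$, on which $\Sigma_{kk}>b^{-2}$. Then every linear policy with $T$ measurements satisfies*
$$
\Pr(\Omega\in W,\ \mu_\Omega\ge y)\le e^{3\sqrt L}\;\mathbb E\max_\Pi\sum_{k\in W:\ \|\Pi v_k\|>1/b}w_k+\frac1K,
$$
*where the maximum is over orthogonal projections of rank at most $T+1$.*

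*Proof.* Condition on $m$ and on the policy's internal randomness. Each measurement is then a known constant plus a linear functional of $g$. Append $v_\Omega^\top g$ as measurement $T+1$.

Let $\Pi_t$ project onto the span of the first $t$ measured directions, with $\Pi_0=0$. Let $\mathcal F_t$ be generated by the first $t$ answers. Then $\Pi_{t+1}$ is $\mathcal F_t$-measurable. By induction on $t$, the law of $g$ given $\mathcal F_t$ is $\mathcal N(\Pi_tg,I-\Pi_t)$. Hence, for every real $x$,

$$
Z_k^x(t):=\exp\big(xv_k^\top\Pi_tg-x^2\|\Pi_tv_k\|^2/2\big)
=\mathbb E\big[e^{xv_k^\top g-x^2\|v_k\|^2/2}\mid\mathcal F_t\big]
$$

is a martingale with mean one.

Let $t_k$ be the last $t\le T+1$ with $\|\Pi_tv_k\|\le1/b$. These norms are nondecreasing and are known one step ahead, so $t_k$ is a stopping time. The event

$$
A_k=\{t_k\le T\}=\{\|\Pi_{T+1}v_k\|>1/b\}
$$

belongs to $\mathcal F_{t_k}$. For $k\in W$, the appended measurement ensures that $\Omega=k$ implies $A_k$. Writing $Z=Z_k^b(t_k)$, we obtain

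$$
\Pr(\Omega=k,\ \mu_k\ge y)\le\mathbb E\big[1_{A_k}e^{b(\mu_k-y)}\big]=w_k\,\mathbb E[1_{A_k}Z].
$$

Let $p=3\sqrt L$. Since $b\|\Pi_{t_k}v_k\|\le1$,

$$
\mathbb EZ^{1+p}\le e^{p(1+p)/2}\,\mathbb EZ_k^{(1+p)b}(t_k)=e^{p(1+p)/2}.
$$

We also have $Z\le e^p+e^{-p^2}Z^{1+p}$. Together these give

$$
\mathbb E[1_{A_k}Z]\le e^p\Pr(A_k)+e^{-(p^2-p)/2}\le e^p\Pr(A_k)+K^{-3}.
$$

Sum over $k\in W$ with weights $w_k$. On every outcome, $\sum_{k\in W}w_k1_{A_k}$ is at most the maximum in the statement. Finally remove the conditioning, and use $\mathbb E\sum_kw_k=Ke^{b^2/2-by}\le K^2$. ∎

## B Lemmas

The first lemma shows that every Gaussian component of a weakly correlated prior is again weakly correlated.

**Lemma B1.** *If $0\preceq C\preceq G$, then each row of $C$ has at most $2r^{-2}N(r^2/2)$ entries of absolute value above $r$.*

*Proof.* Suppose row $k$ has $n$ such entries. Let $\alpha$ hold their signs and be zero elsewhere. By the Cauchy–Schwarz inequality and $C_{kk}\le1$,

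$$
r^2n^2\le(C\alpha)_k^2\le C_{kk}\,\alpha^\top C\alpha\le\alpha^\top G\alpha\le n^2r^2/2+nN(r^2/2).\qquad∎
$$

**Lemma B2.** *Let $Y$ be a centered Gaussian vector with at least $K^{a-o(1)}$ coordinates, where $a\ge0$. Suppose its variances lie in $[v,1]$ and its covariance satisfies (2). Then $\max_kY_k\ge(\sqrt{av}-o(1))u$ w.h.p., uniformly over vectors obeying the same bounds.*

*Proof.* The maximum has nonnegative mean, and its variance is at most one by the Gaussian Poincaré inequality. It thus suffices to bound its mean when $av>0$.

Fix $0<r<v$. Greedily choose $K^{a-o(1)}$ coordinates whose pairwise covariances are at most $r$. Their differences have variance at least $2(v-r)$. The Sudakov–Fernique comparison with independent $\mathcal N(0,v-r)$ variables gives $\mathbb E\max_kY_k\ge(\sqrt{a(v-r)}-o(1))u$. Let $r\to0$. ∎

**Lemma B3.** *Fix $0<a<\tau$. For large $K$, with probability at least $1-1/K$, step 1 of Algorithm 1 gives $\hat\sigma_k^2\le\delta_k(K^a)+1/L$ for all $k$.*

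*Proof.* Fix $k$, and let $\alpha$ attain (3) at $n=K^a$. Consider a block of $n_0=\lceil(1+\sigma^2)K^a\rceil$ uniform pulls $k_t$ with outcomes $y_t$. Given $\mu$, the variables $K\alpha_{k_t}y_t$ are independent with mean $\alpha^\top\mu$. Their unconditional second moment is $K(1+\sigma^2)\|\alpha\|^2$. Their average therefore estimates $\mu_k$ with mean squared error at most

$$
\mathbb E(\mu_k-\alpha^\top\mu)^2+K(1+\sigma^2)\|\alpha\|^2/n_0\le\delta_k(K^a).
$$

By Markov's inequality, with probability at least $1/(L+1)$ over the arms in the block, the conditional mean squared error is at most $\delta_k(K^a)+1/L$. The posterior variance is no larger than this error.

For large $K$, step 1 contains at least $2L(L+1)$ disjoint blocks. They all fail with probability at most $K^{-2}$. A union bound over $k$ finishes the proof. ∎

**Lemma B4.** *Suppose $2(1-G_{kl})\ge c^2$ for all $k\ne l$ and a fixed $c>0$. Then w.h.p. the gap $\Delta$ between the two largest means exceeds $c/L$.*

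*Proof.* Let $k'$ be the second best arm, and let $\mu'$ be an independent copy of $\mu$. Then

$$
\max_k(\mu_k+\mu_k'/L)\ge\mu^*+\mu'_{k^*}/L+\big((\mu'_{k'}-\mu'_{k^*})/L-\Delta\big)_+ .
$$

The left side has mean $\sqrt{1+L^{-2}}\,\mathbb E\mu^*$, and $\mathbb E\mu^*\le u$. Taking expectations, with $\zeta$ a standard normal variable, gives

$$
\frac{u}{2L^2}\ge\frac cL\,\mathbb E(\zeta-1)_+\,\Pr(\Delta\le c/L).
$$

Hence $\Pr(\Delta\le c/L)=O(L^{-1/2})$. ∎
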